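# How Fast Can a Probably Anytime-Safe Learner Ramp Up?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In probably anytime-safe combinatorial semi-bandits, all the solutions that an agent plays must respect a variance budget with probability at least $1-\delta$. Only solutions with at most $q$ items are known to be safe in advance. We ask how many time steps it takes to reach a safe solution with $K$ items. At a fixed relative safety margin, we determine this *ramp-up time* up to constants, jointly in $K$, $q$ and $\delta$. For a fixed budget and large $K$, it is of order $\delta^{-1/q}\ln K$, whereas deterministic policies need $\Omega(K\ln(1/\delta))$ steps. Thus randomization gives an exponential speed-up, and the price of confidence is polynomial in $1/\delta$. For general instances, we design an algorithm whose safeness-checking time is governed by the total variance and is only logarithmic in the size of the solutions. On a natural class with $L$ items and horizon $L$, its regret is $O(L\ln^2L)$, while every deterministic safe policy has worst-case regret $\Omega(L^2)$.

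## 1 Introduction

Mina manages an online shop and has just received ten thousand new listings. She expects nearly all of them to earn a steady income, but some may be erratic. The shop can tolerate three erratic listings on any one day, and she wants to be 95% sure of never showing more. Adding three untested listings a day would take nine years. Spot checks suggest a faster route: if a thousand randomly chosen listings have behaved well, the next hundred are unlikely to hide four erratic ones. How quickly can Mina proceed if her guarantee must hold for *every* catalogue?

Her question belongs to the model of Hou, Tan and Zhong (2023), in which the total variance of each played solution must stay below a budget. They call solutions with at most $q$ items *absolutely safe*. Their algorithm PASCombUCB tries the items $q$ at a time, and then uses the subroutine Greedy-Split to pack items by their individual variance bounds. It therefore needs at least order $K/q$ steps to reach a solution of size $K$. We show that this start-up cost can be reduced exponentially, and we identify its true order.

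**Literature review.** For $L$ items and variance gap $\Delta^{\rm v}$, Hou et al. (2023) prove the regret bound
$$O\big(\sqrt{KLT\ln T}+LK^2(\Delta^{\rm v})^{-2}\ln(1/\delta)\big).$$
Their problem-dependent lower bound fixes the instance and lets $T$ grow, so it does not resolve the start-up period.

Enlarging a safe set as evidence accumulates is a standard approach to safe exploration (Sui et al., 2015). Saligrama (2026) bounds the information available before a risky commitment. Han (2026) finds the first-order cost of unlocking risky actions for a fixed finite set of models. Both use a change of measure at the first risky action, as we do, and obtain costs on the scale $\ln(1/\delta)$. We average over many alternatives, which leads to a different scale.

Randomization is known to help when safety is required only on average over the agent's random choice (Bahar et al., 2020). Here each realized solution must be safe. Gradually enlarging a random sample is also the practice in phased software releases (Zhao et al., 2019). Li et al. (2023) derive such schedules under a Bayesian model with a cumulative budget. Our constraint applies at every step, without a prior. In bin packing with overflow (Perez-Salazar et al., 2022), the size distributions are known, whereas our item sizes are unknown variances. We know of no earlier determination of the ramp-up time in the present model.

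**Main Contributions.** First, we design Ramp, which probes random subsets and pools their evidence into one statistic. We prove that its ramp-up time is order-optimal for all $K\ge4q$ and $\delta\le1/4$. For large $K$, the lower bound holds on every instance.

Second, we show that deterministic policies are exponentially slower in the worst case.

Third, we replace Greedy-Split with Random-Split, which safely partitions a solution without estimating any individual variance. Its cost is order-optimal in the total variance when $\delta\le2^{-q}$. It yields a regret bound for arbitrary downward-closed families, and a polynomial separation between randomized and deterministic regret.

## 2 Problem Setup

The ground set is $E=[L]$. The family $\mathcal A_K$ of solutions is downward-closed, contains all singletons, and consists of sets with at most $K$ items. At each step the agent plays $S_t\in\mathcal A_K$ and observes the rewards of its items. Rewards lie in $[0,1]$ and are independent across items and time. Item $i$ has mean $\mu_i$ and variance $\sigma_i^2\le1/4$, and $\mu_S,\sigma_S^2$ denote sums over $S$.

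Given a budget $\bar\sigma^2>1/4$, the *load* of $S$ is $v_S:=\sigma_S^2/\bar\sigma^2$, and $S$ is *safe* if $v_S<1$. With $\mu^\star$ the largest mean of a safe solution, the regret is $\mathrm{Reg}(T):=\mathbb E\sum_{t\le T}(\mu^\star-\mu_{S_t})$. Write
$$B:=4\bar\sigma^2=q+\theta,\qquad q\in\{1,2,\dots\},\quad\theta\in(0,1].$$
Any $q$ items are safe, while $q+1$ items with law $\mathrm{Bern}(1/2)$ are unsafe. Unless $B$ is an integer, this is the $q$ of Hou et al. for sub-Gaussian parameter $1/4$.

**Definition 2.1.** A possibly randomized policy is *$\delta$-safe* if, for every choice of reward laws, all its solutions are safe with probability at least $1-\delta$. A finite-horizon policy is extended by playing $\emptyset$.

We assume throughout that $K\ge4q$, $T\ge2$ and $\delta\le1/4$. Put
$$n:=K/q,\qquad D:=\delta^{-1/q},\qquad d:=D-1,$$
$$r:=\min\{q,\lceil\ln(1/\delta)\rceil\},\qquad\kappa:=2e/\sqrt\theta.$$
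Constants in $O(\cdot)$ depend only on $\theta$, and not on $q$. Constants in $\Omega(\cdot)$ are absolute, as is $c>0$, whose value may change from line to line. In the *all-ones instance*, every reward equals $1$.

## 3 Our Algorithms

**Statistics.** To *probe* a solution $S$ is to play it twice and record
$$Z(S):=\sum_{i\in S}(W_i-W_i')^2,$$
where $W_i,W_i'$ are the two rewards of item $i$. Thus $\mathbb EZ(S)=Bv_S/2$. A *spot check of size $s$* on a solution $A$ probes a fresh, uniformly random $s$-subset $S\subseteq A$ and updates two counters:
$$X\leftarrow X+s/|A|,\qquad F\leftarrow F+Z(S).$$

**Dynamics.** The first algorithm aims at a given solution $A$ with $K$ items.

> **Algorithm 1: Ramp$(A,\delta)$.** For attempts $j=1,2,\dots$:
> 1. Set $\gamma_j=2^{-j/2}$, $\beta=\gamma_j^2/64$, $d_j=6\kappa(2600\kappa4^j)^{1/r}d$ and $X=F=0$.
> 2. Let $s=\max\{q,\lfloor K(e^{\beta X}-1)/d_j\rfloor\}$. If $s\ge K$, *commit*: play $A$ forever.
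> 3. Make a spot check of size $s$. If $F>6/\gamma_j+(1-\gamma_j/2)BX/2$, abort this attempt. Otherwise return to line 2.

The second algorithm splits a solution that may be far from safe.

> **Algorithm 2: Random-Split$(A,\rho)$.** If $|A|\le q$, return $\{A\}$. Otherwise:
> 1. Set $g=\rho^{1/q}/(6e^3(7\kappa)^2)$ and $X=F=0$.
> 2. While $F<3q$ and $X<1$, make a spot check of size $\max\{q,\lfloor gX|A|\rfloor\}$.
> 3. Set $m=\min\{\lceil|A|/q\rceil,\lceil2(70\kappa)^2\rho^{-1/q}X^{-1-1/q}\rceil\}$. Return a uniformly random partition of $A$ into $m$ parts whose sizes differ by at most one.

The third algorithm minimizes regret. It uses the standard empirical Bernstein index (Audibert et al., 2009; Maurer and Pontil, 2009)
$$U_i=\hat\mu_i+\sqrt{2\hat\sigma_i^2\iota/T_i}+\frac{7\iota}{3(T_i-1)},\qquad\iota=\ln(2LT^2).$$
The sample mean $\hat\mu_i$ and unbiased sample variance $\hat\sigma_i^2$ use only the $T_i$ rewards of item $i$ collected in lines 2 and 5.

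> **Algorithm 3: RampCombUCB.** Input: a partition of $E$ into solutions $A^1,\dots,A^N$.
> 1. Run Random-Split$(A^a,\delta/(2N))$ for each $a$. Let $\mathcal P$ be the collection of all returned parts.
> 2. Probe every part once. Then run lines 3–5 for epochs $j=1,2,\dots$
> 3. Set $k_j=\min\{K,2^j\}$, $\varepsilon_j=\delta/(2T^3(L+1)^{k_j})$ and $m_j=\lceil32\cdot4^j\ln(1/\varepsilon_j)/B\rceil$. Probe every part $2m_j$ times. Let $\hat v_i$ and $\tilde v_i$ be $2/B$ times the average of $(W_i-W_i')^2$ over the first and last $m_j$ probes, respectively. Extend both additively to sets.
> 4. Let $\mathcal C_j=\{S\in\mathcal A_K:\hat v_C<1+2^{-j-1}\text{ for all }C\subseteq S\text{ with }|C|\le k_j\}$.
> 5. Propose $S\in\arg\max_{S\in\mathcal C_j}\sum_{i\in S}U_i$. If $\tilde v_S\le1-2^{-j-1}$, play $S$ and repeat this line. Otherwise end the epoch.

**Illustration.** When $n\gg D$, the subsets probed by Ramp grow geometrically. When $D\gg n$, Ramp initially probes only $q$ items at a time. Evidence then accumulates in the factor $e^{\beta X}$, which eventually makes the subsets grow faster than geometrically.

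## 4 Bounds on the Ramp-up Time

Fix a solution $A$ with $K$ items. The answer to our question is the quantity
$$\boxed{G=G(n,d):=n\ln\Big(1+\frac dn\Big)+\frac{\ln(1+n/d)}{\ln(1+1/d)}.}$$
It has three regimes.

| Confidence | Order of $G$ |
|---|---|
| $\delta\ge2^{-q}$ | $1+\ln n\,/\ln\big(2+q/\ln(1/\delta)\big)$ |
| $n^{-q}\le\delta\le2^{-q}$ | $\delta^{-1/q}\big(1+\ln(n\delta^{1/q})\big)$ |
| $\delta\le n^{-q}$ | $n\big(1+\ln(\delta^{-1/q}/n)\big)$ |

### 4.1 Upper Bound

**Theorem 4.1 (Ramp-up upper bound).** Ramp is $\delta$-safe. If $v_A\le1-\gamma$ for some $\gamma\in(0,1]$, which the agent need not know, then the expected number of steps before it commits is $O(\gamma^{-2-4/r}G)$.

### 4.2 Lower Bound

Let $\tau$ be the first step $t$ with $|S_t\cap A|\ge K/2$. Let $\tau'\le\tau$ be the first step by which at least $K/2$ distinct items of $A$ have been played.

**Theorem 4.2 (Ramp-up lower bound).** Every $\delta$-safe policy satisfies the following.

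(a) On the all-ones instance, $\mathbb P[\tau-1\ge cG]\ge1/3$.

(b) If $n\ge16D$, then $\mathbb P[\tau'-1\ge cG]\ge1/3$ on every instance.

(c) If the policy is deterministic, then $\tau-1\ge cn(1+\ln D)$ on the all-ones instance.

**Corollary 4.3 (Tightness).** Let $K=L$ and $\mathcal A_K=2^E$. Then
$$\inf_{\delta\text{-safe policies}}\ \sup_{\text{instances with }v_E\le1/2}\mathrm{Reg}(T)=\Theta\big(K\min\{T,G\}\big).$$
Over deterministic policies, the same quantity is $\Omega(K\min\{T,n(1+\ln D)\})$.

Indeed, Ramp$(E,\delta)$ loses at most $K$ per step until it commits, and nothing afterwards. On the all-ones instance, any policy loses at least $K/2$ per step before $\tau$.

## 5 Bounds for General Instances

Define
$$\Gamma(n,D,v):=D\ln(1+n/D)+\min\{n,\ D(1+v)^{1+1/q}\}.$$

**Theorem 5.1 (Safe splitting).** With probability at least $1-\rho$, every set that Random-Split$(A,\rho)$ probes or returns is safe. Its expected number of steps plus its expected number of parts is $O(\Gamma(n,\rho^{-1/q},v_A))$.

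**Theorem 5.2 (Regret upper bound).** RampCombUCB is $\delta$-safe. Suppose that $\gamma:=\min_{S\in\mathcal A_K}|v_S-1|=\Delta^{\rm v}/\bar\sigma^2$ is positive, and put $M:=\sum_{a=1}^N\Gamma(n,(2N/\delta)^{1/q},v_{A^a})$. Without knowing $\gamma$ or the loads, the algorithm has regret
$$O\left(\sqrt{\bar\sigma^2LT\ln(LT)}+L\ln^2(LT)+\mu^\star M\left[\ln\frac2\gamma+\frac{\ln(T/\delta)+\min\{K,1/\gamma\}\ln L}{\bar\sigma^2\gamma^2}\right]\right).$$

The last term is the regret due to safeness-checking. For fixed $N$, budget, confidence, gap and total variance, it corresponds to only $O(\ln K\cdot\ln(LT))$ time steps. The next result shows that both terms of $\Gamma$ are necessary.

**Theorem 5.3 (Lower bound in the total variance).** Let $A=E$, $\mathcal A_K=2^E$, $\delta\le2^{-q}$ and $1\le\lambda\le n/16$. For every $\delta$-safe policy, there is an instance with $v_E\le\lambda$ on which
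$$\mathbb P[\tau'-1\ge c\,\Gamma(n,D,\lambda)]\ge1/8.$$
On this instance, $\mathrm{Reg}(T)\ge KT/32$ for all $T\le c\,\Gamma(n,D,\lambda)$.

Combining Theorem 5.2 with Theorem 4.2 gives the announced separation.

**Corollary 5.4 (Randomization is necessary).** Let $K=L=T$ and $\mathcal A_K=2^E$. Treat $\bar\sigma^2$, $\delta$, $\lambda>0$ and $\gamma_0\in(0,1]$ as constants. On instances with $v_E\le\lambda$ and $\gamma\ge\gamma_0$, RampCombUCB with $N=1$ has regret $O(L\ln^2L)$. The worst-case regret on this class is $\Omega(L\ln L)$ for every $\delta$-safe policy and $\Omega(L^2)$ for every deterministic one.

## 6 Proof Sketch of the Ramp-up Bounds

Consider fixed $q$ and $n\gg D$. A random fraction $h$ of a solution with load $v$ is unsafe with probability at most of order $(hv)^{q+1}$. A large load escapes detection up to counter value $X$ with probability $e^{-\Omega(vX)}$. With $h=gX$, the risk is therefore concentrated on the roughly $1/g$ steps for which $vX$ is of order one. It totals about $g^q$, whatever $v$ is. This allows the growth rate $g\approx\delta^{1/q}$.

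Conversely, suppose that the agent goes from $M$ to $2M$ tested items in $t$ steps. Make each item noisy independently with probability about $q/M$. With probability at least of order $t^{-q}$, the first $q+1$ noisy items are all played for the first time in the same step. Hence each doubling takes order $\delta^{-1/q}$ steps. The appendices give complete proofs for all regimes.

# Appendices

Appendix A collects four lemmas. Appendices B and C prove the upper and lower bounds, and Appendix D discusses their scope.

## A Auxiliary Results

**Lemma A.1.** Let $S$ be a uniformly random subset of $A$ of size $h|A|$, and let $v=v_A$.

(a) For every real $u$, $\ \mathbb Ee^{uZ(S)}\le\exp((e^u-1)Bvh/2)$.

(b) For $1\le r'\le q$, $\ \mathbb P[S\text{ is unsafe}]\le(\kappa hv)^{r'+1}$.

*Proof.* Put $w_i=4\sigma_i^2\in[0,1]$, so that $\sum_{i\in A}w_i=Bv$.

(a) Convexity and independence give $\mathbb E[e^{uZ(S)}\mid S]\le\prod_{i\in S}(1+(e^u-1)w_i/2)$. By Maclaurin's inequality, the expectation of this product is at most $(1+(e^u-1)Bv/(2|A|))^{h|A|}$.

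(b) We use the symmetric-polynomial method of Schmidt et al. (1995). Let $\Pi$ be the sum of $w_{i_0}\cdots w_{i_q}$ over ordered tuples of distinct items of $S$. If $S$ is unsafe, summing over one index at a time gives
$$\Pi\ge(q+\theta)(q-1+\theta)\cdots\theta\ge\theta\,q!.$$
Each tuple lies in $S$ with probability at most $h^{q+1}$, so $\mathbb E\Pi\le(hBv)^{q+1}$. Also $B^{q+1}/q!\le(q+1)e^{q+1}\le(2e)^{q+1}$. Markov's inequality now gives the bound $(\kappa hv)^{q+1}$. Since a probability is at most one, the exponent may be lowered. ∎

**Lemma A.2.** Let $r'\ge1$ be an integer and $g>0$. If positive numbers satisfy $y_{k+1}\ge(1+g/2)y_k$, then $\sum_ky_k^{r'+1}e^{-y_k}\le(2r')^{r'+1}(2+1/g)$.

*Proof.* As a function of $\ln y$, the summand is unimodal, has maximum at most $(r'+1)!$, and has integral $r'!$. The points $\ln y_k$ are separated by $a=\ln(1+g/2)$. A superlevel interval of length $l$ thus contains at most $1+l/a$ of them. Integrating over levels bounds the sum by $(r'+1)!+r'!/a$. Finally, $1/a\le1+2/g$ and $(r'+1)!\le(2r')^{r'+1}$. ∎

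**Lemma A.3.** Suppose that at most $t$ nonnegative integers $Y_i$ have sum at least $U\ge2t(q+1)$. Then
$$\sum_i\binom{Y_i}{q+1}\ge t^{-q}\Big(\frac U{2(q+1)}\Big)^{q+1}.$$

*Proof.* The integers exceeding $q$ have sum at least $U/2$, and each satisfies $\binom{Y_i}{q+1}\ge(Y_i/(q+1))^{q+1}$. Apply Jensen's inequality. ∎

**Lemma A.4.** Fix a $\delta$-safe policy and $H\subseteq E$.

(a) On any instance, the probability that the first played solution meeting $H$ contains more than $q$ items of $H$ is at most $\delta$.

(b) On the all-ones instance, the probability that more than $q$ items of $H$ are played together after at most $x$ rewards from $H$ have been observed is at most $2^x\delta$.

*Proof.* Replace the laws on $H$ by $\mathrm{Bern}(1/2)$, so that both events force a violation. Couple the two runs with the same internal randomness and the same rewards outside $H$. They agree until a reward from $H$ is observed, which proves (a). For (b), the first $\lfloor x\rfloor$ rewards from $H$ in the modified run all equal $1$ with probability at least $2^{-x}$, independently of the internal randomness. ∎

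## B Proofs of the Upper Bounds

Within an attempt of Ramp or a call of Random-Split, the subset sizes are deterministic, and only the stopping time is random. Let $h_k$ be the fraction of $A$ used in check $k$, and let $X_k,F_k$ be the counters after it, ignoring the stopping rule based on $F$. Lemma A.1(a) gives
$$\mathbb Ee^{uF_k}\le\exp\big((e^u-1)BvX_k/2\big),\qquad v=v_A.\tag{1}$$

### B.1 Proof of Theorem 4.1

**Step 1: Safety.** If $v<1$, all subsets of $A$ are safe. Assume that $v\ge1$ and fix attempt $j$. Put $u=\gamma_j/2$ and $g=\beta/d_j$. Apply (1) at $-u$ and use $1-e^{-u}\ge u-u^2/2$. The probability that the attempt continues at counter value $X$ is at most
$$\exp\Big(3+\big[u(1-u)-(1-e^{-u})v\big]\frac{BX}2\Big)\le e^{3-u^2BvX/4}=e^{3-4\beta BvX}.$$

Regard commitment as a final check with $h_k=1$. A check can be unsafe only if its size exceeds $q$. In that case $h_k\le gXe^{\beta X}$, where $X=X_{k-1}>0$. Its subset is independent of the past, and $r+1\le2Bv$. By Lemma A.1(b), the probability that this check is reached and is unsafe is at most
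$$e^3(\kappa gvX)^{r+1}e^{-2\beta BvX}=e^3\Big(\frac z{2r}\Big)^{r+1}y^{r+1}e^{-y},$$
where $y=2\beta BvX$ and $z=\kappa r/(Bd_j)$.

We claim that $(r/B)\delta^{-1/r}\le6d$. Write $\ell=\ln(1/\delta)>1$.

- If $r=q$, then $q\le2\ell$. Hence $D\ge\sqrt e$ and $D\le3d$.
- Otherwise, $\delta^{-1/r}\le e$ and $r/B\le2\ell/q\le2d$.

This proves the claim, which gives $z^r\le\delta/(2600\kappa4^j)\le1$.

Every check before commitment has $h_k\ge gX_{k-1}/2$. By Lemma A.2, the probability of a violation in attempt $j$ is at most
$$e^3z^{r+1}(2+d_j/\beta)\le e^3z^r(2+\kappa/\beta)\le128e^3\kappa2^jz^r\le\delta2^{-j}.$$
Summing over $j$ proves safety.

**Step 2: Length of an attempt.** Put $x=\beta X$ and $x_0=\ln(1+d_j/n)$. A spot check increases $x$ by an amount $\Delta$ satisfying
$$\max\{\beta/n,\ \beta(e^x-1)/(2d_j)\}\le\Delta\le1.$$
At most $1+nx_0/\beta$ checks start at $x<x_0$.

For the others, use the positive decreasing potential $\phi(x)=-\ln(1-e^{-x})$. We have $\phi(x_0)=\ln(1+n/d_j)$ and
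$$\phi(x)-\phi(x+\Delta)=\ln\Big(1+\frac{1-e^{-\Delta}}{e^x-1}\Big)\ge\ln\Big(1+\frac\beta{4d_j}\Big)\ge\frac\beta4\ln\Big(1+\frac1{d_j}\Big).$$
Since $G(n,d_j)\ge1$, the attempt makes at most $5G(n,d_j)/\beta$ checks. Concavity of the logarithm gives $G(n,ad)\le aG(n,d)$ for $a\ge1$. Hence attempt $j$ lasts $O(2^{j(1+2/r)}G)$ steps.

**Step 3: Number of attempts.** Suppose that $\gamma_j\le\gamma$, so that $v\le1-2u$. Then
$$(e^u-1)v\le u(1+u)(1-2u)\le u(1-u).$$
By Lemma A.1(a), $\exp(uF_k-(e^u-1)BvX_k/2)$ is a nonnegative supermartingale starting at $1$. An abort requires it to exceed $e^3$, which has probability at most $e^{-3}$ by the maximal inequality.

The first $j$ with $\gamma_j\le\gamma$ has $2^j\le2/\gamma^2$. The bound of Step 2 grows by a factor between $2$ and $8$ per attempt, and $8e^{-3}<1$. Summing gives $O(\gamma^{-2-4/r}G)$. ∎

### B.2 Proof of Theorem 5.1

Assume that $|A|>q$. Let $\hat X$ be the final counter value and $X^-$ its value before the last check.

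**Step 1: Safety of the checks.** We may assume that $v>0$. By (1) at $u=-1$,
$$\mathbb P[F_k<3q]\le e^{3q-0.3qvX_k}.\tag{2}$$
Every check has $h_k\ge gX_{k-1}/2$, and a check of size greater than $q$ has $h_k\le gX_{k-1}$. Lemmas A.1(b) and A.2, with $y=0.3qvX_{k-1}$, bound the probability of an unsafe check by
$$e^{3q}(7\kappa g)^{q+1}\cdot\frac3g\le\big(3e^3(7\kappa)^2g\big)^q\le\rho/2.$$

**Step 2: Safety of the parts.** Apply (2) at the first $k$ with $vX_k>10+y$. This gives $\mathbb P[vX^->10+y]\le e^{-0.3qy}$ for $y\ge0$. Hence
$$\|vX^-\|_{q+1}\le10+\frac{q+1}{0.3q}\le17.$$
The last increment of $X$ is at most $q/|A|+X^-$, and $vq/|A|\le1$. Thus $\|v\hat X\|_{q+1}\le35$.

If $m=\lceil|A|/q\rceil$, all parts are absolutely safe. Otherwise each part is a uniformly random subset containing a fraction at most $2/m$ of $A$. Given $\hat X$, some part is unsafe with probability at most
$$m(2\kappa v/m)^{q+1}\le\rho\,\frac{(2\kappa v\hat X)^{q+1}}{(2(70\kappa)^2)^q}.$$
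The expectation of the right-hand side is at most $\rho/2$.

**Step 3: Cost.** A check increases $X$ by at least $\max\{1/n,gX/2\}\ge(g/3)(X+1/(ng))$. The number of checks is therefore at most
$$1+\frac{\ln(1+ng)}{\ln(1+g/3)}=O\big(\rho^{-1/q}\ln(1+n\rho^{1/q})\big).$$

Let $x<1/(1+v)$. The event $\hat X\le x$ implies that $F_k\ge3q$ at the last $k$ with $X_k\le x$. By (1) and Chernoff's method, its probability is at most $(eBvx/(6q))^{3q}\le(vx)^3$. So $\xi=1/((1+v)\hat X)$ satisfies $\mathbb P[\xi\ge y]\le y^{-3}$ for $y>1$, and
$$\mathbb E\xi^{1+1/q}\le\mathbb E\max\{1,\xi\}^2\le3.$$
It follows that $\mathbb Em=O(\min\{n,\rho^{-1/q}(1+v)^{1+1/q}\})$. ∎

### B.3 Proof of Theorem 5.2

**Step 1: The good event.** Fix epoch $j$ and put $\eta=2^{-j}$. For a fixed set $S$, the variable $(Bm_j/2)\hat v_S$ is a sum of independent $[0,1]$ variables, and its mean is $(Bm_j/2)v_S$. The same holds for $\tilde v_S$. By Chernoff bounds, each of the following errors has probability at most $e^{-\eta^2Bm_j/32}\le\varepsilon_j$:

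- $v_S<1$ but $\hat v_S\ge1+\eta/2$;
- $v_S\ge1+\eta$ but $\hat v_S<1+\eta/2$;
- $v_S\ge1$ but $\tilde v_S\le1-\eta/2$;
- $v_S\le1-\eta$ but $\tilde v_S>1-\eta/2$.

Apply the first two bounds to the at most $(L+1)^{k_j}$ sets of size at most $k_j$.

For the last two, draw the rewards for line 5 in advance. Consider the first $T$ proposals that the epoch would make if every test passed. They are independent of $\tilde v$, and the actual proposals form an initial segment of them. We may therefore apply the last two bounds to these proposals.

There are at most $T$ epochs. By a union bound, the event $\mathcal E$ that none of these errors occurs has probability at least $1-\delta/(2T)$. On $\mathcal E$, line 5 plays only safe solutions, and every $\mathcal C_j$ contains all the safe solutions. Together with Theorem 5.1, this proves $\delta$-safety.

**Step 2: The last epoch.** Let $C$ be a minimal unsafe solution. For each $i\in C$, downward closure gives $v_{C\setminus\{i\}}\le1-\gamma$, while $v_C\ge1+\gamma$. Thus every item of $C$ has load at least $2\gamma$, and $|C|<1+1/(2\gamma)$.

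Put $J=\max\{1,\lceil\log_2(1/\gamma)\rceil\}$. Then $|C|\le k_J$ and $2^{-J}\le\gamma$. On $\mathcal E$, if epoch $J$ is reached, $\mathcal C_J$ is exactly the safe family and every proposal passes. No later epoch is started.

On $\mathcal E$, lines 2 and 3 therefore take at most $2|\mathcal P|(1+2\sum_{j\le J}m_j)$ steps. Each step costs at most $\mu^\star$. Since $2^J\le2/\gamma$, Theorem 5.1 bounds the contribution of lines 1–3 by the last term of the theorem.

**Step 3: Regret due to suboptimality.** For a fixed sample size $T_i\ge2$, Theorems 4 and 10 of Maurer and Pontil (2009) give, with probability at least $1-5e^{-\iota}$,
$$|\hat\mu_i-\mu_i|\le U_i-\hat\mu_i\quad\text{and}\quad\hat\sigma_i\le\sigma_i+\sqrt{2\iota/(T_i-1)}.$$
Hence, except with probability $3/T$, at all times
$$0\le U_i-\mu_i=O\big(\sigma_i\sqrt{\iota/T_i}+\iota/T_i\big).$$
On this event and $\mathcal E$, a solution $S$ played in line 5 has regret at most $\sum_{i\in S}(U_i-\mu_i)$. Let $t_i$ count the plays of item $i$ in that line. Safety gives $\sum_i\sigma_i^2t_i\le\bar\sigma^2T$. By Cauchy–Schwarz, the total is
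$$O\Big(\sum_i\sigma_i\sqrt{\iota t_i}+L\iota\ln T\Big)=O\big(\sqrt{\bar\sigma^2LT\iota}+L\iota^2\big).$$
The failure events contribute $O(\mu^\star)=O(L)$. ∎

## C Proofs of the Lower Bounds

Lemma A.4(a) with $H=A$ gives $\mathbb P[\tau'\ge2]\ge3/4$ on every instance. After halving $c$, it therefore suffices to prove the probabilistic bounds for $\tau,\tau'$ in place of $\tau-1,\tau'-1$.

We also use the following consequence of $\ln(1-p)\ge-p/(1-p)$:
$$(1-p)^{y-q-1}\ge e^{-(q+1)}\quad\text{whenever }yp\le q+1.\tag{3}$$

### C.1 Proof of Theorem 4.2

We have $d\le1/\ln(1+1/d)\le D$ and $1+n/d\le(1+1/d)(1+n/D)$. In particular,
$$G\le n\ln(1+d/n)+1+\frac{\ln(1+n/D)}{\ln(1+1/d)}.\tag{4}$$

**Proof of (b).** Since $n\ge16D$, (4) gives
$$G\le1+\frac{3\ln(n/(4D))}{\ln(1+1/d)}.\tag{5}$$
Rank the items of $A$ by first appearance, breaking ties by index. For an integer $R\ge2$ chosen below, put
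$$M_j=R^j\lceil qD\rceil,\qquad J=\lfloor\log_R(n/(4D))\rfloor.$$
Then $M_J\le K/2$. For $0\le j<J$, *block $j$* consists of the ranks in $(M_j,M_{j+1}]$. Let $N_j$ be the number of steps in which items of this block first appear, with $N_j=\infty$ if the block is never completed. Then
$$\tau'\ge1+\sum_{j<J}(N_j-1).$$

To bound $N_j$, let $H$ contain each item of $A$ independently with probability $p$, independently of the run. We average Lemma A.4(a) over $H$.

*Case 1: $D\ge1920$.* Take $R=2$, $t=D/960$ and $p=(q+1)/(2M_j)$. Fix a run with $N_j\le t$, and let $Y_i$ be the numbers of items of the block introduced in its $N_j$ steps.

The event of Lemma A.4(a) occurs if exactly $q+1$ of the first $2M_j$ ranks lie in $H$, all in one of these batches. By (3) and Lemma A.3 with $U=M_j$, this has probability at least
$$\sum_i\binom{Y_i}{q+1}(p/e)^{q+1}\ge t^{-q}(4e)^{-(q+1)}.$$
Hence
$$\mathbb P[N_j\le t]\le\delta t^q(4e)^{q+1}\le(120t/D)^q\le1/8.$$
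By Markov's inequality, with probability at least $3/4$, at least half of the blocks have $N_j>t\ge2$. Then $\tau'\ge1+Jt/4$, which is at least $cG$ by (5) and $J\ge2$.

*Case 2: $D<1920$.* Take $R=1+\lceil128/\ln D\rceil$, and define $p$ by $(1-p)^{M_j}=\delta^{1/4}$. Since $M_j\ge q\ln D$, we have $p\ge q\ln D/(8M_j)$. The number of items of $H$ in block $j$ thus has mean at least $16q$. By Chebyshev's inequality, it exceeds $q$ with probability at least $3/4$.

If moreover $N_j=1$ and $H$ avoids the first $M_j$ ranks, the event of Lemma A.4(a) occurs. Therefore
$$\mathbb P[N_j=1]\le\tfrac43\delta^{3/4}\le\tfrac12.$$
By Markov's inequality, $\tau'\ge1+J/4$ with probability at least $1/3$. Since $R\le130(1+1/d)$ and $d<1920$, the ratio $\ln R/\ln(1+1/d)$ is bounded by an absolute constant. So (5) gives $1+J/4\ge cG$.

**Proof of (a).** By (b), we may assume that $n<16D$. From (4), $G\le n(2+\ln(1+D/n))$.

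*Case 1: $n<15360$.* Put $x=\log_2(1/(2\delta))/K$, which is at least $\ln D/(2n)$. Lemma A.4(b) with $H=A$ gives $\mathbb P[\tau-1\le x]\le2^{Kx}\delta=1/2$. Since $n$ is bounded, $1+x\ge cG$.

*Case 2: $n\ge15360$.* Put $m=n/15360$. Let $k$ be the least positive integer with $4^k\ge D/n$. Then $4^k\le64D/n$ and $km\ge cG$.

Call an item *young* at a step if it has previously been played fewer than $k$ times. Let $\mathcal N$ count the $(q+1)$-subsets of $A$ that are ever played together while all their items are young. Summing Lemma A.4(b) over all $(q+1)$-subsets gives
$$\mathbb E\mathcal N\le\delta\Big(\frac{2^{k-1}eK}{q+1}\Big)^{q+1}.$$
We claim that $\tau\le km$ implies
$$\mathcal N\ge m^{-q}\Big(\frac K{8(q+1)}\Big)^{q+1}.$$
This is immediate if $S_\tau$ contains at least $K/4$ young items of $A$. Otherwise, at least $K/4$ items of $A$ have been played $k$ times, so there have been at least $kK/4$ plays of young items. Apply Lemma A.3 to the numbers of young items of $A$ per step, with $t=km$ and $U=kK/4$. Each subset is counted at most $k$ times, and the claim follows.

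Markov's inequality now gives
$$\mathbb P[\tau\le km]\le\delta m^q(4e2^k)^{q+1}\le(120\cdot4^km/D)^q\le1/2.$$

**Proof of (c).** Define young items using $k=\lceil\log_2(1/\delta)/(q+1)\rceil$. The run is deterministic and $2^{(k-1)(q+1)}\delta<1$. By Lemma A.4(b), no step contains more than $q$ young items. Thus $S_\tau$ contains at least $K/2-q\ge K/4$ items that have already been played $k$ times. Counting plays of young items gives $q(\tau-1)\ge kK/4$. Finally, $k\ge c(1+\ln D)$. ∎

### C.2 Proof of Theorem 5.3

Write $\Gamma=\Gamma_1+\Gamma_2$ for the two terms of $\Gamma(n,D,\lambda)$. If $n\ge16D$ and $\Gamma_1\ge\Gamma_2$, apply Theorem 4.2(b) to the all-ones instance. This suffices because $D\ge2$ implies $G\ge\Gamma_1/2$.

In all other cases $\Gamma_2\ge\Gamma/17$. It then suffices to show that $\mathbb P[\tau'>t]\ge1/8$ on some instance with $v_E\le\lambda$, where
$$t=\min\Big\{\frac n8,\ \frac{D\lambda^{1+1/q}}{2(64e)^2}\Big\}.$$

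Draw the instance at random. Each item joins $H$ independently with probability $p=\lambda B/(8K)$. Items in $H$ have law $\mathrm{Bern}(1/2)$, and the others always return $1$.

Let $Y_s$ be the number of new items at step $s$. Let $\zeta$ be the first step at which more than $q$ new items lie in $H$. Given the past and the membership in $H$ of all previously played items, the new items still belong to $H$ independently with probability $p$. With $f(y)=\mathbb P[\mathrm{Bin}(y,p)>q]$, safety therefore gives
$$\mathbb E\sum_{s\le\zeta}f(Y_s)=\mathbb P[\zeta<\infty]\le\delta.\tag{6}$$

We claim that $\tau'\le t$ implies $\sum_{s\le t}f(Y_s)\ge2\delta$. If $Y_sp\ge q+1$ for some $s\le t$, then $f(Y_s)\ge1/2$, since a binomial median is at least the floor of the mean. Otherwise, (3) and Lemma A.3 with $U=K/2$ give
$$\sum_{s\le t}f(Y_s)\ge t^{-q}\Big(\frac{Kp}{4e(q+1)}\Big)^{q+1}\ge t^{-q}\Big(\frac\lambda{64e}\Big)^{q+1}\ge2\delta.$$

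By (6), $\mathbb P[\tau'\le t,\ \zeta=\infty]\le1/2$ and $\mathbb P[\zeta<\infty]\le1/4$. Markov's inequality gives $\mathbb P[|H|>\lambda B]\le1/8$. Hence some fixed $H$ with $v_E=|H|/B\le\lambda$ has $\mathbb P[\tau'>t]\ge1/8$.

It remains to bound the regret. The chosen instance has $|H|\le K/8$, where $H=\emptyset$ for the all-ones instance. Thus $\mu^\star\ge K-|H|\ge7K/8$, and every step before $\tau'$ has regret at least $3K/8$. A step with negative regret is unsafe and has regret at least $-|H|/2\ge-K/16$. For $T\le c\Gamma$, we obtain
$$\mathrm{Reg}(T)\ge T\Big(\frac18\cdot\frac{3K}8-\frac{\delta K}{16}\Big)\ge\frac{KT}{32}.\qquad∎$$

## D Additional Discussions and Future Research

**Tightness.** The ramp-up bounds match in $K$, $q$ and $\delta$ for fixed $\theta$ and a fixed relative margin. We do not claim optimal dependence on $\theta$ or $\gamma$, or on $N$ in Theorem 5.2. The numerical constants are large and unoptimized, and we report no experiments. The exact leading constant of $\delta^{-1/q}\ln K$ remains open.

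**Problem formulation.** The upper bounds use independence across items, through Lemma A.1(a) and the Chernoff bounds in Appendix B.3. They also use internal randomness that is independent of the instance. The deterministic lower bound is a worst-case statement, since on noisy instances a deterministic policy could extract random bits from its rewards.

**Computation.** Ramp and Random-Split need only random sampling. Like PASCombUCB, RampCombUCB assumes an oracle for a constrained combinatorial maximization. It would be interesting to obtain its guarantee efficiently for specific families of solutions.
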